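\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Y}[1]{\underline{Y}_{#1}}

\begin{document}

\title{Interference Focusing with Square Constellations\\
for a Simplified Two-User Fiber Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Ghozlan and Kramer:
in their discrete-time two-user model of a non-linear fiber
with group velocity mismatch, interference focusing achieves
the maximal high-power pre-log pair $(1,1)$.
As in their work, the noise variance is fixed and the two
transmit powers are related by a power law.
The proof uses square constellations, which satisfy the
focusing constraints when suitably scaled.
Each receiver rounds its filter outputs and adds them.
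This turns the channel exactly into two independent memoryless
additive-noise channels, and the rates follow from a union
bound and Fano's inequality.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Carriers that share an optical fiber disturb one another through
the Kerr non-linearity, and this is a major obstacle to finding
the capacity of fiber networks (see, e.g., \cite{JLT2010}).
Simplified models help to show how much of the disturbance can be
avoided by signal design.
In \cite{FOCUS2010}, Ghozlan and Kramer introduced
\textit{interference focusing} for a model without dispersion.
In \cite{FOCUS2011}, they applied it to a two-user model with group
velocity mismatch and obtained the high-power pre-log pair $(1,1)$.
That result rests on the analysis of ring modulation in
\cite{FOCUS2010}, which treats phase and amplitude separately and
involves a Bessel function bound, an incomplete Gamma integral, and
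bounds on the Marcum $Q$-function.
The later version \cite{GK2017} keeps the split into phase and amplitude.

In this paper, we prove the result of \cite{FOCUS2011} without that
analysis. We use two observations.
First, a Gaussian integer has an integer squared magnitude, so a
scaled square grid already lies on the rings that focusing allows.
Second, rounding commutes with shifts by grid points, so the receiver
need not find out which of its filters carries the signal.
The other ingredients are known.
The model, the focusing constraints, the filter bank, and the
genie-aided converse are from \cite{FOCUS2010,FOCUS2011}.
Bounding the rate of an equally spaced constellation by Fano's
inequality goes back at least to Ozarow and Wyner \cite{OW1990},
and \cite{FOCUS2010} does this for the ring radii with a slowly
growing spacing.
Rounding to Gaussian integers is a standard way to discretize
Gaussian networks (see, e.g., \cite{AK2010}).

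\section{Fiber Channel Model}
\label{sec:fiber}
We briefly recall the origin of the model.
Two fields travel along a lossless fiber of length $L$, their
reciprocal group velocities differ by $d>0$, and second-order
dispersion is neglected.
The first field then arrives as $A_1(0,T)e^{i\phi_1(T)}$, where
\cite[Ch.~7]{Agrawal}
\begin{align*}
 \phi_1(T) = \gamma_1 L |A_1(0,T)|^2
 + 2\gamma_1 \int_0^L |A_2(0,T-zd)|^2 \, dz .
\end{align*}
Here $A_k(0,T)$ is the launched field of user $k$ and $\gamma_1$ is a
non-linear coefficient.
The two terms are the self-phase modulation (SPM) and the
cross-phase modulation (XPM).

Suppose that the pulses are rectangular with duration $T_s$, and that
$Ld=MT_s$ for a positive integer $M$.
On each symbol interval, the SPM term is constant and the XPM term is
affine in $T$.
Thus XPM gives each symbol a phase offset and a frequency offset.
The receivers of \cite{FOCUS2011} use a bank of filters to compute
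Fourier coefficients of the noisy field on each symbol interval.
This leads to the model below, which is all that the proof uses.

\section{Discrete-Time Model}
\label{sec:dt_model}
Throughout, $k\in\{1,2\}$ is a user, $\ell=3-k$ is the other user,
and logarithms are natural.
The complex inputs of user $k$ are $X_k^n=(X_k[1],\ldots,X_k[n])$,
and symbols with an index outside $\{1,\ldots,n\}$ are zero.
Receiver $k$ selects a set $\mathcal{F}_k\subset\mathbb{Z}$ of filters.
At time $j$ it sees the vector $\Y{k}[j]$ with entries
\begin{align}
 Y_{k,f}[j] &= X_k[j] \,
   e^{i h_{kk}|X_k[j+s_k]|^2 + i\Theta_k[j]} \, U_{k,f}[j]
   \nonumber \\
 &\quad + Z_{k,f}[j], \qquad f\in\mathcal{F}_k,
 \label{eq:model}
\end{align}
where the phase offset, frequency offset, and filter gains are
\begin{align}
 \Theta_k[j] &= h_{k\ell} \sum_{r=1}^{M} |X_\ell[j+t_k-r]|^2,
 \label{eq:theta} \\
 V_k[j] &= \frac{h_{k\ell}}{2\pi}
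   \big( |X_\ell[j+t_k]|^2 - |X_\ell[j+t_k-M]|^2 \big),
 \label{eq:v} \\
 U_{k,f}[j] &= \int_0^1 e^{i 2\pi (V_k[j]-f)\tau} \, d\tau .
 \label{eq:u}
\end{align}
The shifts $s_k,t_k$ may be any fixed integers.
The model of \cite{FOCUS2011} has $(s_1,t_1)=(0,0)$ and
$(s_2,t_2)=(M,2M)$.\footnote{The second term of $V_2[j]$ is printed
in \cite{FOCUS2011} with $X_2$ in place of $X_1$. We correct this
misprint, in agreement with the filter sets used there.}
The coefficients $h_{11},h_{22}$ are real, $h_{12},h_{21}$ are positive,
and all four are known to both users.
The $Z_{k,f}[j]$ are independent and identically distributed (i.i.d.)
circularly-symmetric complex Gaussian variables of variance $N>0$,
independent of the inputs.
The messages are independent, and the inputs must obey
\begin{align}
 \frac1n \sum_{j=1}^n \mathbb{E}\big[|X_k[j]|^2\big] \le P_k ,
 \label{eq:power}
\end{align}
where $P_k>0$.
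A \textit{scheme} specifies, for every $(P_1,P_2,N)$, the filter sets
and a sequence of code pairs whose error probabilities vanish and whose
rates tend to $R_k(P_1,P_2,N)$ as $n\to\infty$.

\begin{definition}
For real $\beta$ and fixed $N$, the \textit{high-power} pre-log of
user $k$ under a scheme is
\begin{align}
 \overline{r}_k = \lim_{P_k\to\infty:\ P_2=P_1^\beta}
 \frac{R_k(P_1,P_2,N)}{\log(P_k/N)} .
 \label{eq:prelog}
\end{align}
\end{definition}

For $\beta>0$ the powers grow together.
For $\beta<0$ the two limits are taken at opposite ends of the curve
$P_2=P_1^\beta$.
For $\beta=0$ only $\overline{r}_1$ is defined, and statements about the
pair $(\overline{r}_1,\overline{r}_2)$ refer to this entry.
In every case, $P_\ell$ is a fixed real power of $P_k$
in \eqref{eq:prelog}.

\begin{theorem}[Ghozlan and Kramer \cite{FOCUS2011}]
\label{thm:main}
For the channel \eqref{eq:model}--\eqref{eq:power}, there is an
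interference focusing scheme that achieves
$(\overline{r}_1,\overline{r}_2)=(1,1)$ for every real $\beta$ and
every $N>0$. No scheme gives either user a high-power pre-log above $1$.
\end{theorem}

\section{Interference Focusing}
\label{sec:ifocus}
Interference focusing means that each $h_{\ell k}|X_k[j]|^2$ is an
integer multiple of $2\pi$.
We describe the transmitters and receivers, bound their rates, and
then prove the converse.

\textit{Transmitters:}
Choose the grid spacing $\Delta_k>0$ and the grid size $Q_k$ as
\begin{align}
 \Delta_k^2 = \frac{2\pi}{h_{\ell k}}
     \big\lceil \log^2(1+P_k) \big\rceil , \qquad
 Q_k = \bigg\lceil \frac{\sqrt{P_k/2}}{\Delta_k} \bigg\rceil .
 \label{eq:parameters}
\end{align}
User $k$ takes its data symbols $S_k[j]$ from the square
\begin{align*}
 \mathcal{S}_k = \big\{ a+ib : a,b\in\{0,1,\ldots,Q_k-1\} \big\}
\end{align*}
and cancels SPM in advance by the usual pre-rotation:
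\begin{align}
 X_k[j] = \Delta_k S_k[j] \,
   e^{-i h_{kk}\Delta_k^2 |S_k[j+s_k]|^2} .
 \label{eq:tx}
\end{align}
If $S_k[j]=a+ib$, then $|X_k[j]|^2=\Delta_k^2(a^2+b^2)$.
By \eqref{eq:parameters}, this is at most $P_k$ and is an integer
multiple of $2\pi/h_{\ell k}$.
Hence the power and focusing constraints both hold.

\textit{Receivers:}
It follows from \eqref{eq:theta} and \eqref{eq:v} that $\Theta_k[j]$ is a
multiple of $2\pi$, and that $V_k[j]$ is an integer of magnitude at most
$h_{k\ell}P_\ell/(2\pi)$.
Let $\mathcal{F}_k$ be the set of possible values of $V_k[j]$, so that
\begin{align}
 |\mathcal{F}_k| \le 1 + h_{k\ell}P_\ell/\pi .
 \label{eq:count}
\end{align}
The integral \eqref{eq:u} equals $1$ if $f=V_k[j]$ and $0$ otherwise.
Therefore, \eqref{eq:model} becomes
\begin{align}
 Y_{k,f}[j] = \Delta_k S_k[j] \, \mathbf{1}\{f=V_k[j]\} + Z_{k,f}[j] .
 \label{eq:focused}
\end{align}
Let $q(x+iy)=\lfloor x+\frac12\rfloor+i\lfloor y+\frac12\rfloor$ denote
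rounding. The receiver rounds each scaled output and adds the results.
Since $q(g+z)=g+q(z)$ for all $g\in\mathbb{Z}+i\mathbb{Z}$ and
$z\in\mathbb{C}$, it obtains
\begin{align}
 \hat{S}_k[j]
 = \sum_{f\in\mathcal{F}_k} q\big(Y_{k,f}[j]/\Delta_k\big)
 = S_k[j] + W_k[j],
 \label{eq:key}
\end{align}
where $W_k[j]=\sum_{f\in\mathcal{F}_k} q(Z_{k,f}[j]/\Delta_k)$.
The $W_k[j]$ depend on the noise alone and are i.i.d.\ over time.
In other words, \eqref{eq:key} is a memoryless point-to-point channel
that is the same for every codeword of the other user.

\textit{Rates:}
We drop the time index and set $\epsilon_k=\Pr(W_k\ne0)$.
If $W_k\ne 0$, then $|Z_{k,f}|\ge\Delta_k/2$ for some $f$.
The variable $|Z_{k,f}|^2$ is exponential with mean $N$, so the union
bound, \eqref{eq:parameters} and \eqref{eq:count} give
\begin{align}
 \epsilon_k \le \Big( 1+\frac{h_{k\ell}P_\ell}{\pi} \Big)
 \exp\Big( -\frac{\pi\log^2(1+P_k)}{2h_{\ell k}N} \Big) .
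 \label{eq:error}
\end{align}
The exponential decays faster than every power of $P_k$.
Hence $\epsilon_k\to0$ in the limit \eqref{eq:prelog}.

Merge all values of $\hat{S}_k$ outside $\mathcal{S}_k$ into one letter.
This makes the output alphabet finite and leaves
$\Pr(\hat{S}_k\ne S_k)=\epsilon_k$.
By the coding theorem for discrete memoryless channels
\cite[Ch.~7]{CT}, both users simultaneously achieve the rates
$R_k=I(S_k;\hat{S}_k)$, where $S_k$ is uniform on $\mathcal{S}_k$.
Fano's inequality \cite[Ch.~2]{CT} states that
$H(S_k|\hat{S}_k)\le\log2+\epsilon_k\log|\mathcal{S}_k|$.
Since $|\mathcal{S}_k|=Q_k^2\ge P_k/(2\Delta_k^2)$,
we have\footnote{By data processing, the same bound holds for the
information rate $I(X_k^n;\Y{k}^n)/n$ with i.i.d.\ uniform data symbols.}
\begin{align}
 R_k \ge (1-\epsilon_k)\log\frac{P_k}{2\Delta_k^2} - \log 2 .
 \label{eq:lower}
\end{align}
Because $\Delta_k^2=O(\log^2P_k)$, the right-hand side is
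$(1-o(1))\log(P_k/N)$.

\textit{Converse:}
Consider any codes and any filter sets, and let a genie reveal
$X_\ell^n$ to receiver $k$.
The receiver then knows the vector $(U_{k,f}[j])_{f\in\mathcal{F}_k}$.
By \eqref{eq:u}, its entries are Fourier coefficients of a function of
modulus $1$, so its norm is at most $1$ by Bessel's inequality.
Project $\Y{k}[j]$ onto the unit vector in this direction
(any unit vector if the norm is $0$).
The result is a scalar signal of magnitude at most $|X_k[j]|$ in
Gaussian noise of variance $N$, and the rest of $\Y{k}[j]$ is
independent noise.
Since $X_k^n$ and $X_\ell^n$ are independent, we have
\begin{align*}
 I(X_k^n;\Y{k}^n)
 &\le I(X_k^n;\Y{k}^n \,|\, X_\ell^n) \\
 &\le \sum_{j=1}^n \log\Big(1+\frac{\mathbb{E}[|X_k[j]|^2]}{N}\Big) \\
 &\le n\log(1+P_k/N) .
\end{align*}
The second step holds because Gaussian variables maximize entropy for a
given second moment, and the third follows from concavity and
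\eqref{eq:power}.
Fano's inequality now gives $R_k\le\log(1+P_k/N)$ for every scheme.
Together with \eqref{eq:lower}, this proves
Theorem~\ref{thm:main}.\hfill$\blacksquare$

We add two remarks.
First, the rings in \cite{FOCUS2011} exclude the origin.
Once $Q_k\ge2$, user $k$ can leave the symbol $0$ unused.
This replaces $Q_k^2$ by $Q_k^2-1$ and does not change the pre-log.
We keep the origin because, for $\beta\le0$, the weaker user may lack
the power to stay on even the innermost ring.

Second, \cite{FOCUS2011} reduces the filter bank to a single output by
the step $I(X_1;\Y{1})\ge I(X_1;Y_{1,V_1})$.
However, receiver 1 does not know $V_1$.
As $V_1$ is independent of $X_1$ and the noise, the chain rule gives
the opposite bound under focusing:
\begin{align*}
 I(X_1;\Y{1}) \le I(X_1;\Y{1}\,|\,V_1) = I(X_1;Y_{1,V_1}) .
\end{align*}
That route therefore needs a further estimate for the cost of not
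knowing $V_1$.
Here $V_k$ drops out of \eqref{eq:key}, and the cost is just the first
factor in \eqref{eq:error}.

A small example shows the receiver at work.

\textit{Example:}
Let $h_{12}=h_{21}=2\pi$ and, for illustration, take $\Delta_k=1$ and
$Q_k=2$ in place of \eqref{eq:parameters}.
The symbols $0,1,i,1+i$ have powers $0,1,1,2$, so
$\mathcal{F}_k=\{-2,-1,0,1,2\}$.
If $S_1[j]=S_2[j]=1+i$ and $S_2[j-M]=i$, then $V_1[j]=1$.
Suppose that the five outputs of receiver 1 are
\begin{align*}
 \tfrac{1}{10}\,(\,2-i,\ -3+2i,\ 4+i,\ 12+8i,\ 3+i\,).
\end{align*}
Rounding gives $(0,0,0,1+i,0)$, whose sum is the transmitted symbol.
The order of the operations matters: adding first would collect the
noise of all five filters and give $1.8+1.1i$, which rounds to $2+i$.

\section{Conclusion}
We gave an elementary proof that interference focusing achieves the
maximal high-power pre-log pair $(1,1)$ in the two-user model of
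\cite{FOCUS2011}.
A square grid removes the XPM phase, a pre-rotation removes SPM, and
rounding and adding removes the frequency offset, and with it the memory.
The only tail estimate needed is that of one complex Gaussian variable.
The low-noise regime, with fixed powers and $N\to0$, was left open in
\cite{FOCUS2011} and is not addressed here.

\end{document}
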